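\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[thm]{Definition}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\hg}{\widetilde{h}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\lip}{Lip}
\DeclareMathOperator{\sign}{sign}

\title{\bf The forecast risk of empirical risk minimization under $\psi$-weak dependence:
a coboundary criterion and exact exponents}
\author{Claude}
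\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}:
Learning bounds for $\psi$-weakly dependent processes evaluate the empirical risk minimizer (ERM) at an independent test point. We ask what they leave of its performance at the next point of the observed trajectory. We prove that ERM forecasts consistently, on average over time, on all closed subclasses of a Lipschitz class if and only if no two predictors have losses that differ by a nonzero coboundary. For the squared loss and subsets of a H\"older ball of smoothness $s$ in dimension $d$, we determine the exact worst-case forecast exponents. Let $\beta=\min\{2s/(2s+d),s/d\}$ be the exponent available at an independent point. The forecast exponent is $s/(s+d)$ for convex classes and $\beta s/(2s+d)$ for classes containing the regression function. Both are smaller than $\beta$, which a delayed and slightly randomized ERM recovers. In affine causal models with covariates, the criterion holds for stable autoregressive predictors and can fail at a unit root.

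\section{Introduction}

Guarantees for learning from dependent observations are usually stated for a test point independent of the training sample. A forecaster has no such point: the value to be predicted comes next on the trajectory used for training. This paper determines how much of the usual guarantee survives for that value.

\medskip

We work in the framework of Diop and Kengne \cite{DK}. One observes $Z_1,\dots,Z_n$ from a stationary $\psi$-weakly dependent process $Z_t=(X_t,Y_t)$. For a loss $\ell$ and a predictor $h$ in a class $\cH$, write $\ell(h,z)=\ell(h(x),y)$ and
\[
R(h)=\E\,\ell(h,Z_0),\qquad R^*=\min_{h\in\cH}R(h),\qquad S_n(h)=\sum_{t=1}^n\ell(h,Z_t).
\]
An ERM is any measurable choice $\hh_n$ of a minimizer of $S_n$ over $\cH$. A predictor $h_n$ built from the sample has an \emph{averaged excess risk} and a \emph{forecast excess risk}, namely
\[
\cE(h_n)=\E\,R(h_n)-R^*\qquad\text{and}\qquad \cF_n(h_n)=\E\,\ell(h_n,Z_{n+1})-R^* .
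\]
The two coincide for independent data. The results of \cite{DK} concern $R(\hh_n)-R^*$: consistency for Lipschitz predictors, and the rate $n^{-s/(2s+2d)}$ on H\"older classes. Their application, however, is the prediction of $Y_{n+1}$ by $\hh_n(X_{n+1})$, with parameters in an arbitrary compact set. The error of that prediction is measured by $\cF_n(\hh_n)$, and weak dependence says nothing about neighbouring observations. \emph{When does $\cF_n(\hh_n)$ tend to zero, and how fast?}

\medskip

Later bounds for dependent data, such as \cite{KW,AK,DM}, also concern the averaged risk or the empirical process. Prediction on the same realization is well understood for linear least squares \cite{IW,HIT}, and \cite{AB,NMP} study how to estimate its error. The general learning bounds that we know of for a test point on the same path use one of three devices: a stability assumption on the algorithm \cite{MR,AD}, a gap before the test point \cite{KM}, or an average over a long test window \cite{AD,BL}. In online learning, ERM is called follow-the-leader. It fails on a classical alternating sequence of losses \cite{CBL}, and it performs well on mixing data when there are finitely many experts and a unique best one \cite{BGL}. Our counterexamples start from the idea of the alternating sequence. The first theorem below shows that its stationary analogue is the only obstruction to consistency. We have not found this criterion, or either forecast exponent, in the literature.

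\medskip

The contributions are the following.
\begin{enumerate}
\item[(i)] \textbf{A criterion for consistency}. ERM can fail to forecast only if the losses of two risk minimizers differ by a nonzero coboundary, and every such pair produces a failure. No convexity, uniqueness, stability or Donsker property is assumed.
\item[(ii)] \textbf{Exact convergence rates}. For the squared loss, the worst-case forecast exponent is $s/(s+d)$ over convex H\"older classes and $\beta s/(2s+d)$ over well-specified ones. The lower bounds hold for every ERM and for finitely dependent data. A polylogarithmic delay with a small randomization restores the exponent $\beta$. The randomization can be dropped under $\theta$-dependence, but not under $\eta$-, $\kappa$- or $\lambda$-dependence.
\item[(iii)] \textbf{Application to time series prediction}. In bounded affine causal models with covariates, least squares forecasts consistently over every compact set of stable linear predictors. It fails over two random-walk predictors with opposite drifts, and we compute the limiting excess risk.
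\end{enumerate}

Section 2 fixes the assumptions and Section 3 states the general results. Section 4 treats autoregressive prediction. All proofs are in Section 5.

\section{Notations and assumptions}

We take $\mathcal X=[0,1]^d$, $\mathcal Y=[-1,1]$ and $\mathcal Z=\mathcal X\times\mathcal Y$. Other compact boxes, which appear in Section 4, reduce to these by affine maps. Lipschitz constants refer to the $\ell^1$ norm. We write $P$ for the law of $Z_0$, $P_n$ for the empirical measure and $\|\cdot\|_P$ for the norm of $L^2(P)$.

Fix $s\ge1$ and $K>0$. The H\"older ball $\cB$ consists of the functions $h:\mathcal X\to\mathcal Y$ whose partial derivatives of order less than $s$ are bounded by $K$, those of order $\lceil s\rceil-1$ being H\"older continuous with exponent $s+1-\lceil s\rceil$ and constant $K$. It is convex and compact for the uniform norm, and its elements are uniformly Lipschitz. The choice $s=1$ asks for no further smoothness.
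\begin{enumerate}
\item[(\textbf{A1}):] $\cH$ is a nonempty closed subset of $\cB$.
\item[(\textbf{A2}):] $\ell:\mathcal Y^2\to[0,M]$ is Lipschitz.
\end{enumerate}

\begin{Def}[\cite{DL}]
The process $(Z_t)_{t\in\Z}$ is $\psi$-weakly dependent, with coefficients $\epsilon(r)\downarrow0$, if
\[
\big|\cov\big(g_1(Z_{s_1},\dots,Z_{s_u}),g_2(Z_{t_1},\dots,Z_{t_v})\big)\big|\le\psi(\lip g_1,\lip g_2,u,v)\,\epsilon(r)
\]
whenever $g_1,g_2$ are Lipschitz and bounded by $1$, and $s_1\le\dots\le s_u\le s_u+r\le t_1\le\dots\le t_v$. The choices $\psi(a,b,u,v)=vb$, $ua+vb$, $uvab$ and $ua+vb+uvab$ define $\theta$-, $\eta$-, $\kappa$- and $\lambda$-dependence.
\end{Def}

The next assumption is the dependence condition of \cite{DK}.
\begin{enumerate}
\item[(\textbf{A3}):] $(Z_t)$ is stationary and $\psi$-weakly dependent for one of these four functions, and
\begin{equation}\label{sum}
\sum_{j\ge0}(j+1)^k\epsilon(j)\le L_1L_2^k(k!)^\mu\qquad\text{for all integers }k\ge0 .
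\end{equation}
\end{enumerate}
We may take $\mu$ to be a positive integer. By rescaling $g_1$ and $g_2$, all four choices give
\begin{equation}\label{W}
|\cov(g_1,g_2)|\le 3uv\,(\|g_1\|_\infty+\lip g_1)(\|g_2\|_\infty+\lip g_2)\,\epsilon(r).
\end{equation}
Optimizing over $k$ in \eqref{sum} gives $\epsilon(j)\le C\exp(-cj^{1/\mu})$. Hence the lag
\begin{equation}\label{lag}
r_n=\lceil\log_2n\rceil^{\mu+1}\qquad\text{satisfies}\qquad \epsilon(r_n)=O(n^{-A})\ \text{ for every }A .
\end{equation}
A stationary $m$-dependent process in $\mathcal Z$ satisfies (\textbf{A3}) for all four functions $\psi$, with constants depending only on $m$ and $d$.

One statement uses the coefficient of Dedecker and Prieur \cite{DP},
\[
\tau(r)=\sup_{l\ge1}\ \sup_{r\le t_1<\dots<t_l}\frac1l\,\E\sup_{\lip g\le1}\big|\E[g(Z_{t_1},\dots,Z_{t_l})\mid Z_t,\,t\le0]-\E\, g(Z_{t_1},\dots,Z_{t_l})\big| .
\]
\begin{enumerate}
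\item[(\textbf{A4}):] Condition \eqref{sum} also holds with $\tau$ in place of $\epsilon$.
\end{enumerate}

Unless stated otherwise, $C$ and $c$ are positive constants depending only on $s,d,K,\ell,L_1,L_2,\mu$, and $n$ is larger than such a constant. We write $a_n\lessapprox b_n$ for $a_n\le C(\log n)^Cb_n$.

\section{Main results}

\subsection{A criterion for consistency}

For two predictors $h,h'$, set $D_t=\ell(h,Z_t)-\ell(h',Z_t)$.

\begin{Def}
The pair $(h,h')$ is \emph{telescoping} if $\PP(D_0\ne0)>0$ and $\sup_n\E(D_1+\dots+D_n)^2<\infty$.
\end{Def}

The second condition holds exactly when $D$ is a coboundary, that is,
\begin{equation}\label{cob}
D_t=g_t-g_{t-1},\qquad g_t=G\big((Z_{t+i})_{i\in\Z}\big),\qquad \E g_0^2<\infty .
\end{equation}
This equivalence is classical \cite{Br}: one takes for $g_0$ a weak limit point of $-N^{-1}\sum_{n\le N}(D_1+\dots+D_n)$. The two members of a telescoping pair have the same risk.

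\begin{thm}\label{crit}
Assume (\textbf{A1})--(\textbf{A3}).
\begin{enumerate}
\item[\rm(i)] If no two minimizers of $R$ over $\cH$ form a telescoping pair, then every ERM satisfies
\begin{equation}\label{ces}
\frac1N\sum_{n=1}^N|\cF_n(\hh_n)|\longrightarrow0 .
\end{equation}
If (\textbf{A4}) also holds, then $\cF_n(\hh_n)\to0$.
\item[\rm(ii)] If $(h,h')$ is telescoping, then the ERM on the class $\{h,h'\}$ that breaks ties in favour of $h$ has $\cE(\hh_n)=0$ for all $n$, whereas $\liminf_n\cF_n(\hh_n)>0$.
\end{enumerate}
In particular, \eqref{ces} holds for every ERM on every closed subclass of $\cH$ if and only if $\cH$ contains no telescoping pair.
\end{thm}

Part (i) covers the whole Lipschitz ball in any dimension, where no functional central limit theorem is available. The proof shows that two nearly tied predictors whose losses do not telescope would lower the expected minimum of the cumulative loss by about $\sqrt k$ over the next $k$ steps. The uniform law of large numbers allows this only rarely. We do not know whether the averaging in \eqref{ces} can be removed without (\textbf{A4}).

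\begin{rmrk}
Convexity of the class and of the loss does not exclude telescoping pairs. Let $(B_t)$ be i.i.d.\ Bernoulli$(1/2)$, $Y_t=B_t-B_{t-1}$ and $X_t=|Y_t|$. For $|b|\le1$, the absolute loss of the predictor $x\mapsto bx$ is $X_t-bY_t$. Thus $\widehat b=B_n-B_0$ is an ERM, and its forecast excess risk is $-\E[(B_n-B_0)(B_{n+1}-B_n)]=1/4$ for every $n$.
\end{rmrk}

\subsection{Forecast error bounds and convergence rates}

Let now $\ell(y',y)=(y'-y)^2$. The class $\cH$ is \emph{well specified} if it contains a version of $x\mapsto\E[Y_0\mid X_0=x]$. Convexity and good specification are the two standard conditions for fast rates. Put
\[
\beta=\min\Big\{\frac{2s}{2s+d},\ \frac sd\Big\}.
\]
This is the classical exponent of least squares for independent data \cite{BM}. Under either condition it remains valid for the averaged risk: Lemma \ref{fast} gives $\cE(\hh_n)\lessapprox n^{-\beta}$. The forecast risk separates the two conditions.

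\begin{thm}\label{upper}
Assume (\textbf{A1}) and (\textbf{A3}), with the squared loss. Let $\hh_n$ be any ERM.
\begin{enumerate}
\item[\rm(i)] If $\cH$ is convex, then $|\cF_n(\hh_n)|\lessapprox n^{-s/(s+d)}$.
\item[\rm(ii)] If $\cH$ is well specified, then $|\cF_n(\hh_n)|\lessapprox n^{-\beta s/(2s+d)}$.
\end{enumerate}
\end{thm}

No assumption is made on the law of $X_0$. Neither exponent can be improved, for any $s\ge1$ and $d\ge1$.

\begin{thm}\label{lower}
For the squared loss, there is $c=c(s,d,K)>0$ with the following properties.
\begin{enumerate}
\item[\rm(i)] There is a stationary $2$-dependent process, with $X_0$ uniform and $\E[Y_0\mid X_0]=0$, for which every ERM on $\cH=\cB$ satisfies $\cF_n(\hh_n)\ge c\,n^{-s/(s+d)}$ for all $n\ge2$.
\item[\rm(ii)] For every large $n$, there are a stationary $8$-dependent process and a finite well-specified class $\cH\subset\cB$ for which every ERM satisfies $\cF_n(\hh_n)\ge c\,n^{-\beta s/(2s+d)}$.
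\end{enumerate}
\end{thm}

The exponents are always ordered as
\[
\frac{\beta s}{2s+d}<\frac{s}{2s+2d}<\frac{s}{s+d}<\beta .
\]
So the rate stated in \cite{DK} does not carry over to the forecast, even for well-specified classes. For Lipschitz functions of one variable, the averaged exponent is $2/3$, while the forecast exponents are $1/2$ and $2/9$. The examples in Theorem \ref{lower} contain repeated inputs, which (\textbf{A3}) allows. We make no claim of sharpness under additional assumptions on joint densities.

\subsection{A delayed ERM}

Let $\cH_n\subset\cH$ be an $n^{-2}$-net for the uniform norm with $\log|\cH_n|\le Cn^{2d}$. Such a net exists by \cite{KT}. Given the data, draw $\hg_n$ from $\cH_n$ with probabilities proportional to
\[
\exp\big(-n^{2d+1}S_{n-r_n}(h)\big).
\]
Gibbs predictors and delays are both familiar for dependent data, see \cite{ALW} and \cite{ACN}. Here the temperature is so low that $\hg_n$ minimizes $S_{n-r_n}$ up to $C/n$ in expectation. The randomization only makes the law of $\hg_n$ a Lipschitz function of the data.

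\begin{prop}\label{delay}
Under (\textbf{A1})--(\textbf{A3}), $|\cF_n(\hg_n)-\cE(\hg_n)|\le C/n$ and $\cF_n(\hg_n)\to0$. For the squared loss and a convex or well-specified class, $|\cF_n(\hg_n)|\lessapprox n^{-\beta}$. Under $\theta$-dependence, the same holds for any ERM $\hh_{n-r_n}$ in place of $\hg_n$.
\end{prop}

For $s\ge d/2$, the exponent $\beta$ is minimax on $\cB$ already for independent data \cite{St}. In that range $\hg_n$ is therefore an optimal forecaster up to logarithms, while ERM loses a power of $n$. Proposition \ref{gap} below shows that the last assertion fails for the other three functions $\psi$.

\section{Applications to time series prediction}

\subsection{Affine causal models with exogenous covariates}

As in \cite[Section 4]{DK}, let $(Y_t)$ be a stationary non-anticipative solution of
\begin{equation}\label{acx}
Y_t=\mathcal M(Y_{t-1},\dots;\chi_{t-1},\dots)\,\xi_t+f(Y_{t-1},\dots;\chi_{t-1},\dots),
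\end{equation}
where $(\chi_t)$ is a stationary vector-valued covariate process. Put $X_t=(Y_{t-j},\chi_{t-j})_{1\le j\le p}$.
\begin{enumerate}
\item[(\textbf{A5}):] The $\xi_t$ are i.i.d., independent of $(\chi_t)$, with a bounded density whose support is a compact interval $I$. The process $(Y_t,\chi_t)$ is bounded and $\inf\mathcal M>0$. The functions $f$ and $\mathcal M$ are Lipschitz with summable coefficients, and their coefficients $\alpha_k(f),\alpha_k(\mathcal M)$ in the $k$-th lag of $Y$ satisfy
\[
\sum_{k\ge1}\alpha_k<1,\qquad \alpha_k=\alpha_k(f)+\|\xi_0\|_\infty\,\alpha_k(\mathcal M).
\]
\end{enumerate}
Uniform innovations, as in the simulations of \cite{DK}, are allowed. In the geometric case of \cite[Section 4.2]{DK}, the results of \cite{DW} give $\theta(j)\le\tau(j)=O(e^{-c\sqrt j})$, so (\textbf{A3}) and (\textbf{A4}) hold with $\mu=2$.

\subsection{Prediction with linear autoregressive predictors}

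We use the squared loss and the predictors
\[
h_b(X_t)=b_0+\sum_{j=1}^p\big(b_{j,Y}Y_{t-j}+b_{j,\chi}^{T}\chi_{t-j}\big).
\]
Call $b$ \emph{stable} if $1-\sum_jb_{j,Y}z^j$ has no zero with $|z|\le1$.

\begin{prop}\label{stable}
Assume (\textbf{A3})--(\textbf{A5}) for the model \eqref{acx}. No two stable predictors form a telescoping pair. Consequently, $\cF_n(\hh_n)\to0$ for every ERM over every compact set of stable parameters.
\end{prop}

The parameter set need not be convex, and the risk may have many minimizers. Stability cannot be weakened to allow a zero at $z=1$. Indeed, consider the class of two random-walk predictors
\begin{equation}\label{drift}
h_\pm(X_t)=Y_{t-1}\pm\gamma,\qquad\gamma>0 .
\end{equation}

\begin{prop}\label{root}
Let $Z_t=(Y_{t-1},Y_t)$ be bounded and satisfy (\textbf{A3}), and let $Y_0$ have a continuous distribution function $F$. Every ERM on the class \eqref{drift} has $\cE(\hh_n)=0$ and
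\[
\cF_n(\hh_n)\longrightarrow4\gamma\,\E\big[F(Y_0)(Y_0-Y_1)\big]>0 .
\]
If the $Y_t$ are independent, the limit equals $\gamma\,\E|Y_0-Y_1|$.
\end{prop}

The same class shows that a delay alone gives no uniform guarantee outside $\theta$-dependence.

\begin{prop}\label{gap}
For every $r\ge1$ there is a stationary process $(Y_t)$ in $[-2,2]$ such that $Z_t=(Y_{t-1},Y_t)$ is $\eta$-, $\kappa$- and $\lambda$-dependent with $\epsilon(j)\le Ce^{-j}$, $C$ an absolute constant, and every ERM on the class \eqref{drift} satisfies $\cF_n(\hh_{n-r})=\gamma/2$ for all $n>r$.
\end{prop}

\section{Proofs of the main results}

\subsection{Preliminary lemmas}

Except in the proof of Proposition \ref{gap}, we write $r=r_n$. Let $V_n=\min_\cH S_n$ and $v_n=\E V_n$.

To a grid of mesh $1/k$ in a box we attach the piecewise multilinear hat functions $\varphi_a$, indexed by the grid points $a$. They are nonnegative, sum to one and have Lipschitz constants at most $Ck$. Moreover $\|g-\sum_ag(a)\varphi_a\|_\infty\le C\lip(g)/k$.

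Let $\Delta_n=\sup_\cH|S_n/n-R|$. By \eqref{W}, $\var(P_n\varphi_a)\le Ck^2/n$. Interpolating $\ell(h,\cdot)$ on $\mathcal Z$ thus gives $\E\Delta_n\le C/k+Ck^{d+2}n^{-1/2}$. Taking for $k$ a small power of $n$, we get
\begin{equation}\label{ulln}
\E\Delta_n\le Cn^{-c},\qquad |v_n-nR^*|\le Cn^{1-c},\qquad R(h)-R^*\le\frac{S_n(h)-V_n}{n}+2\Delta_n\quad(h\in\cH).
\end{equation}

\begin{lem}\label{dec}
Let $\mathcal I$ be a finite set with $\log|\mathcal I|\le Cn^{2d}$, and let $J_i$, $i\in\mathcal I$, be $C$-Lipschitz functions of $(Z_1,\dots,Z_{n-r})$. Given the process, draw $\iota\in\mathcal I$ with probabilities proportional to $\exp(-n^{2d+1}J_i)$. Then
$\E[J_\iota-\min_iJ_i]\le C/n$.

Moreover, let $U=(Z_{t_1},\dots,Z_{t_j})$ with $j\le4$ and $t_1,\dots,t_j>n$. Let $\Phi_i:\mathcal Z^j\to\R$ be bounded by $C$ and $C$-Lipschitz, and put $\overline\Phi_i=\E\,\Phi_i(U)$. Then
$|\E\,\Phi_\iota(U)-\E\,\overline\Phi_\iota|\le C/n$.
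\end{lem}

\begin{proof}
The Gibbs distribution minimizes the mean of $n^{2d+1}J$ minus the entropy, and the entropy lies in $[0,\log|\mathcal I|]$. This proves the first bound.

For the second, interpolate each $\Phi_i$ on the grid of mesh $1/n$ in $\mathcal Z^j$. Up to $C/n$, the difference becomes $\sum_a\cov(G_a,\varphi_a(U))$, where $G_a=\E[\Phi_\iota(a)\mid Z_1,\dots,Z_{n-r}]$. The derivative of a Gibbs average with respect to the energies is a covariance under the Gibbs distribution, so $\lip G_a\le Cn^{2d+1}$. There are polynomially many grid points, and \eqref{W} and \eqref{lag} conclude the proof.
\end{proof}

Apply this with $\mathcal I=\cH_n$ and $J_h=S_{n-r}(h)$. The optimization error $\varrho=S_{n-r}(\hg_n)-V_{n-r}\ge0$ satisfies
\begin{equation}\label{tilde}
\E\varrho\le C/n,\qquad S_n(\hg_n)\le V_n+Mr+\varrho,\qquad|\cF_n(\hg_n)-\cE(\hg_n)|\le C/n .
\end{equation}
By \eqref{ulln}, the quantities $\cE(\hh_n)$, $\cE(\hg_n)$ and $\cF_n(\hg_n)$ all tend to zero.

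\begin{lem}\label{fast}
Let $\ell$ be the squared loss, let $\cH$ be convex or well specified, and let $h^*$ minimize $R$ over $\cH$. There is a random variable $W\ge0$ with $\E W\lessapprox1$ such that, for all $h\in\cH$,
\[
\|h-h^*\|_P^2\le R(h)-R^*\le 2\,\frac{S_n(h)-V_n}{n}+Wn^{-\beta}.
\]
\end{lem}

\begin{proof}
The first inequality is the projection inequality in the convex case, and an equality in the well-specified case.

Let $g$ lie in a H\"older ball of smoothness $s$ and radius $C$. Put $\Pi_kg=\sum_a\varphi_aT_ag$, where $a$ runs over the grid of mesh $1/k$ in $\mathcal X$ and $T_ag$ is the Taylor polynomial of degree $\lceil s\rceil-1$ at $a$. Then $\|g-\Pi_kg\|_\infty\le Ck^{-s}$. Let $\Phi_k$ be the vector of all functions $\varphi_a(x)x^\alpha$, $|\alpha|<s$, for the two meshes $1/k$ and $1/(2k)$. It has at most $Ck^d$ entries. Both $\Pi_kg$ and $\Pi_{2k}g-\Pi_kg$ are of the form $w^T\Phi_k$ with $|w|_2^2\le Ck^d$.

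Let $e(z)$ be either $1$ or $y$, and let $k\le2n^{1/d}$. Define
\[
\Sigma_k=P(\Phi_k\Phi_k^T)+n^{-3}\mathrm{Id},\qquad\zeta_{k,e}=\big|(P_n-P)(e\,\Sigma_k^{-1/2}\Phi_k)\big|_2 .
\]
The coordinates $f_i$ of $e\,\Sigma_k^{-1/2}\Phi_k$ satisfy $\sum_iPf_i^2\le Ck^d$, and their uniform norms and Lipschitz constants are at most $n^C$. Bound their autocovariances by $Pf_i^2$ at lags below $r$, and by \eqref{W} and \eqref{lag} at the other lags. This gives $\E\zeta_{k,e}^2\le Crk^d/n$. By Cauchy--Schwarz, whenever $|w|_2^2\le Ck^d$,
\[
|(P_n-P)(e\,w^T\Phi_k)|\le\zeta_{k,e}\big(\|w^T\Phi_k\|_P+C/n\big).
\]

Let $k_0$ and $k_1$ be the smallest powers of two that are at least $n^{1/(2s+d)}$ and $n^{1/d}$ respectively. With $k$ running over powers of two, write
\[
g=\Pi_{k_0}g+\sum_{k_0\le k<k_1}(\Pi_{2k}g-\Pi_kg)+(g-\Pi_{k_1}g),\qquad W_0=1+\sum_e\sum_{k_0\le k\le k_1}\frac{\zeta_{k,e}}{\sqrt{k^d/n}} .
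\]
Then $\E W_0^2\lessapprox1$. The function $k\mapsto k^{-s}\sqrt{k^d/n}$ is monotone and is at most $Cn^{-\beta}$ at $k_0$ and at $k_1$. Also $\sqrt{k_0^d/n}\le Cn^{-\beta/2}$ and $k_1^{-s}\le n^{-\beta}$. Therefore
\[
|(P_n-P)(eg)|\le CW_0\big(n^{-\beta/2}\|g\|_P+n^{-\beta}\big).
\]

Now $\ell(h,z)-\ell(h^*,z)=(h^2-h^{*2})(x)-2y(h-h^*)(x)$. Both functions of $x$ lie in a fixed H\"older ball and have $L^2(P)$ norm at most $2\|h-h^*\|_P$. So $\delta=R(h)-R^*$ satisfies
\[
\delta\le (S_n(h)-V_n)/n+CW_0\big(n^{-\beta/2}\sqrt\delta+n^{-\beta}\big).
\]
The claim follows with $W=CW_0^2$.
\end{proof}

\subsection{Proof of Theorem \ref{crit}}

(i) \emph{Step 1: reduction to the long-run variance.} Let $\sigma^2(h,h')=\sum_{j\in\Z}\cov(D_0,D_j)$. By \eqref{W}, $|\cov(D_0,D_j)|\le C\epsilon(|j|)$ uniformly on $\cH^2$. Hence $\sigma^2$ is bounded and continuous. With $\overline D_t=D_t-\E D_t$ we have, uniformly in the pair,
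\begin{equation}\label{mom}
\Big|\E\Big(\sum_{t=1}^k\overline D_t\Big)^2-k\sigma^2(h,h')\Big|\le C,\qquad\E\Big(\sum_{t=1}^k\overline D_t\Big)^4\le Ck^2 .
\end{equation}
The second bound follows as in \cite{DL}. If $j$ is the largest gap in $t_1\le\dots\le t_4$, then
$|\E\,\overline D_{t_1}\cdots\overline D_{t_4}|\le C\epsilon(j)+C\epsilon(t_2-t_1)\epsilon(t_4-t_3)$, and at most $3k(j+1)^2$ such quadruples have largest gap $j$.

Let $\omega(h,h')$ be the maximum of $|\ell(h,z)-\ell(h',z)|$ over the support of $P$. Suppose that $h,h'$ minimize $R$ and $\sigma^2(h,h')=0$. By \eqref{mom}, the partial sums of $D$ are bounded in $L^2$. The hypothesis forces $D_0=0$ almost surely, that is, $\omega(h,h')=0$. By compactness, for every $\varepsilon>0$ there is $C_\varepsilon$, depending on the class and the process, such that
\[
\omega(h,h')\le\varepsilon+C_\varepsilon\big(\sigma^2(h,h')+R(h)+R(h')-2R^*\big)\quad\text{on }\cH^2 .
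\]
Since $|\cF_n(\hh_n)-\cF_n(\hg_n)|\le\E\,\omega(\hh_n,\hg_n)$, we obtain
\begin{equation}\label{red}
|\cF_n(\hh_n)|\le\varepsilon+C_\varepsilon\,\E\,\sigma^2(\hh_n,\hg_n)+o(1).
\end{equation}

\emph{Step 2: a nearly tied pair that depends smoothly on the data.} Put
\[
J_{h,h'}=S_{n-r}(h)+S_{n-r}(h')-r^2\sigma^2(h,h'),
\]
and draw $(f,f')\in\cH_n^2$ as in Lemma \ref{dec}. Moving $h$ and $h'$ by $n^{-2}$ changes $\sigma^2$ by at most $C\sum_j\min\{n^{-2},\epsilon(j)\}\le C/n$. So the minima of $J$ over $\cH_n^2$ and over $\cH^2$ differ by at most $C$, and
\[
\E J_{f,f'}\le\E J_{\hh_n,\hg_n}+C\le2v_n-r^2\,\E\,\sigma^2(\hh_n,\hg_n)+C .
\]
Let $u=S_n(f)+S_n(f')-2V_n\ge0$. Since $J_{f,f'}\ge 2V_n+u-2Mr-r^2\sigma^2(f,f')$, it follows that
\begin{equation}\label{pair}
\E u\le Cr^2,\qquad\E\,\sigma^2(\hh_n,\hg_n)\le\E\,\sigma^2(f,f')+C/r .
\end{equation}

\emph{Step 3: such a pair lowers the future minimum.} Set $k=r^6$ and
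\[
\Gamma_n=v_n+kR^*-v_{n+k},\qquad T(h)=\sum_{t=n+1}^{n+k}\big(\ell(h,Z_t)-R(h)\big),\qquad\Lambda=T(f)-T(f').
\]
Testing the minimum $V_{n+k}$ with $f$ and $f'$ gives
\[
V_{n+k}\le V_n+u+kR^*+k\big(R(f)+R(f')-2R^*\big)+\tfrac12\big(T(f)+T(f')\big)-\tfrac12|\Lambda| .
\]
By \eqref{ulln} and \eqref{pair}, $k\,\E[R(f)+R(f')-2R^*]\le C$. By Lemma \ref{dec}, $|\E T(f)|+|\E T(f')|\le Ck/n$. Hence
\[
\E|\Lambda|\le2\Gamma_n+Cr^2 .
\]
Expand $\Lambda^2$ and $\Lambda^4$, apply Lemma \ref{dec} to each term, and use \eqref{mom}. As $k^4/n\le C$, we get $\E\Lambda^2\ge k\,\E\,\sigma^2(f,f')-C$ and $\E\Lambda^4\le Ck^2$. H\"older's inequality $\E\Lambda^2\le(\E|\Lambda|)^{2/3}(\E\Lambda^4)^{1/3}$ and \eqref{pair} now yield
\begin{equation}\label{key}
\E\,\sigma^2(\hh_n,\hg_n)\le\frac Cr+C\Big(\frac{2\Gamma_n+Cr^2}{r^3}\Big)^{2/3},
\end{equation}
where the numerator is nonnegative.

\emph{Step 4: averaging.} Let $N$ be a power of two. Then $r$ and $k$ are constant for $N<n\le2N$. With $w_n=v_n-nR^*$ we have $\Gamma_n=w_n-w_{n+k}$. The sum over $N<n\le2N$ telescopes, and by \eqref{ulln} it is at most $CkN^{1-c}=o(N)$. By \eqref{key} and Jensen's inequality, the average of $\E\,\sigma^2(\hh_n,\hg_n)$ over this range tends to zero. Together with \eqref{red}, this proves \eqref{ces}.

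\emph{Step 5: convergence under} (\textbf{A4}). By \eqref{red} and \eqref{key}, it suffices to show that $\Gamma_n\le Cr$. For $A\subset\Z$ finite, write $V(A)=\min_{h\in\cH}\sum_{t\in A}\ell(h,Z_t)$. Cut $\{1,\dots,n+k\}$ into consecutive blocks of length $k$ and a shorter remainder. By \eqref{ulln}, some block $\{a+1,\dots,a+k\}$ satisfies
\[
\E\sum_{t=a+1}^{a+k}\ell(\hh_{n+k},Z_t)\ge\frac{k}{n+k}(v_{n+k}-Mk)\ge kR^*-C .
\]
Let $A_0=\{1,\dots,a-r\}$, which may be empty. Since the losses lie in $[0,M]$,
\[
v_{n+k}\ge kR^*-C+\E V\big(A_0\cup\{a+k+1,\dots,n+k\}\big),\qquad v_n\le Mr+\E V\big(A_0\cup\{a+1,\dots,n\}\big).
\]
Given $(Z_t)_{t\in A_0}$, each of the two minima is a $C$-Lipschitz function of the second group of observations. Replacing that group by an independent copy thus changes its expectation by at most $Cn\tau(r)\le C$. After the replacement the two expectations agree, by stationarity. Hence $\Gamma_n\le Cr$.

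\medskip

(ii) By \eqref{W} and the density of Lipschitz cylinder functions in $L^2$, the process is mixing in the ergodic sense. That is, the covariance of two square integrable functions of the trajectory tends to zero when one of them is shifted to infinity.

With $g_t$ as in \eqref{cob}, the ERM selects $h$ exactly when $g_n\le g_0$. Since $R(h)=R(h')$,
\[
\cF_n(\hh_n)=\E\big[(g_{n+1}-g_n)\mathbf 1\{g_n\le g_0\}\big].
\]
For real $x,y$ one has $(y-x)\mathbf 1\{x\le0\}\ge\min(y,0)-\min(x,0)+y_+\mathbf 1\{x\le0\}$. Take $x=g_n-g_0$ and $y=g_{n+1}-g_0$. By mixing and uniform integrability, $\E\min(g_n-g_0,0)$ converges. So, for any $q'\le q$,
\[
\cF_n(\hh_n)\ge\E\big[(g_{n+1}-q)_+\mathbf 1\{g_n\le q'\}\mathbf 1\{q'\le g_0\le q\}\big]+o(1)
\longrightarrow\E\big[(g_1-q)_+\mathbf 1\{g_0\le q'\}\big]\,\PP(q'\le g_0\le q).
\]
The variable $g_1-g_0$ is centered and nonzero, so the event $\{g_0<q<g_1\}$ has positive probability for some $q$. Let $q'$ be a median of $g_0$ given this event. Then both factors are positive. \qed

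\subsection{Proof of Theorem \ref{upper}}

Partition $\mathcal X$ into $k^d$ cubes of side $1/k$, and let $Q(x)$ be the cube containing $x$. Let $\mathbf p(x)$ be the vector of monomials of degree less than $s$. By Taylor's formula, for every $\delta\in\cB-\cB$ and every cube $Q$ there is a vector $w_Q$ with
\begin{equation}\label{tay}
|w_Q|_2\le C,\qquad|\delta-w_Q^T\mathbf p|\le Ck^{-s}\ \text{ on }Q .
\end{equation}
The squared loss is $4$-Lipschitz in the prediction.

\medskip

(i) We show that the last $r$ observations have little effect on the forecast. Put
\[
\delta=\hh_n-\hg_n,\qquad A=\{n-r+1,\dots,n+1\},\qquad U=\sum_{t\in A}|\delta(X_t)|,\qquad T^2=\sum_{t=1}^{n+1}\delta(X_t)^2 .
\]
Convexity of $\cH$ and the definition of $\varrho$ give
\[
\sum_{t=1}^n\delta(X_t)^2\le S_n(\hg_n)-S_n(\hh_n)\le\varrho+4\sum_{t=n-r+1}^n|\delta(X_t)| .
\]
As $|\delta|\le2$, it follows that
\begin{equation}\label{TU}
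T^2\le\varrho+4U .
\end{equation}

Let $m=\lfloor n/2\rfloor$, and let $\mathcal N_t$ be the set of $i\in(t-m,t]$ with $X_i\in Q(X_t)$. Define the local leverage $\lambda_t\in[0,1]$ by
\[
G_t=n^{-2}\mathrm{Id}+\sum_{i\in\mathcal N_t}\mathbf p(X_i)\mathbf p(X_i)^T,\qquad\lambda_t=\mathbf p(X_t)^TG_t^{-1}\mathbf p(X_t).
\]
We bound it by the determinant argument of Lai and Wei \cite{LW}. Fix a cube $Q$, let $t_1<t_2<\cdots$ be its visit times in $[1,m]$, and put $H_j=n^{-2}\mathrm{Id}+\sum_{i\le j}\mathbf p(X_{t_i})\mathbf p(X_{t_i})^T$. Since $G_{t_j}\succeq H_j$,
\[
\lambda_{t_j}\le\mathbf p(X_{t_j})^TH_j^{-1}\mathbf p(X_{t_j})=1-\frac{\det H_{j-1}}{\det H_j}\le\log\frac{\det H_j}{\det H_{j-1}} .
\]
Thus $\sum_j\lambda_{t_j}\le C\log n$. Also, $|\mathcal N_{t_j}|$ is at most the number of visits to $Q$ during $(-m,m]$. Summing over the cubes gives
$\sum_{t=1}^m\lambda_t\le Ck^d\log n$ and $\sum_{t=1}^m\lambda_t|\mathcal N_t|\le Cm\log n$. The sequence $(\lambda_t,|\mathcal N_t|)$ is stationary, so for every $t$,
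\begin{equation}\label{lev}
\E\lambda_t\le Ck^d\log n/n,\qquad\E\big[\lambda_t|\mathcal N_t|\big]\le C\log n .
\end{equation}

For $t\in A$ we have $\mathcal N_t\subset[1,n+1]$. Apply $|w^T\mathbf p(X_t)|^2\le\lambda_t\,w^TG_tw$ to $w=w_{Q(X_t)}$ and use \eqref{tay}. This gives
\[
|\delta(X_t)|\le b_t+T\sqrt{\lambda_t},\qquad b_t=C/n+Ck^{-s}\big(1+\sqrt{\lambda_t|\mathcal N_t|}\big).
\]
Summing over $t\in A$,
\[
U\le\sum_{t\in A}b_t+\frac{T^2}{8}+2(r+1)\sum_{t\in A}\lambda_t .
\]
By \eqref{TU}, $T^2/8\le\varrho/8+U/2$. So \eqref{tilde} and \eqref{lev} give $\E U\lessapprox k^{-s}+k^d/n$. Take $k=\lceil n^{1/(s+d)}\rceil$. By \eqref{tilde} and Lemma \ref{fast}, $|\cF_n(\hg_n)|\lessapprox n^{-\beta}$. Since $\beta>s/(s+d)$,
\[
|\cF_n(\hh_n)|\le4\,\E U+|\cF_n(\hg_n)|\lessapprox n^{-s/(s+d)} .
\]

(ii) Let $\delta=\hh_n-h^*$. Then $|\cF_n(\hh_n)|\le4\,\E|\delta(X_{n+1})|$, and Lemma \ref{fast} gives $\E\|\delta\|_P^2\lessapprox n^{-\beta}$.

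For each cube $Q$, put $\pi_Q=\PP(X_0\in Q)$ and choose an orthonormal basis in $L^2(P)$ of the polynomials of degree less than $s$ restricted to $Q$. For $x\in Q$, let $L(x)$ be the sum of the squares of the basis functions at $x$. For almost every $x\in Q$, all such polynomials $q$ satisfy $q(x)^2\le L(x)\|q\mathbf 1_Q\|_P^2$. Moreover $P(L\mathbf 1_Q)\le C$, so $\E L(X_0)\le Ck^d$ and $\E[L(X_0)\pi_{Q(X_0)}]\le C$. By \eqref{tay}, outside a null set that does not depend on $\delta$,
\[
|\delta(x)|\le Ck^{-s}\Big(1+\sqrt{L(x)\pi_{Q(x)}}\Big)+\sqrt{L(x)}\,\|\delta\|_P .
\]
Evaluate this at $X_{n+1}$ and apply Cauchy--Schwarz to get $\E|\delta(X_{n+1})|\lessapprox k^{-s}+k^{d/2}n^{-\beta/2}$. The choice $k=\lceil n^{\beta/(2s+d)}\rceil$ proves the claim. \qed

\subsection{Proof of Theorem \ref{lower}}

In both parts $(B_t)$ is i.i.d.\ Bernoulli$(1/2)$ and the regression function is zero. Thus
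\begin{equation}\label{exc}
\cF_n(\hh_n)=\E\big[\hh_n(X_{n+1})^2-2Y_{n+1}\hh_n(X_{n+1})\big].
\end{equation}

(i) Let $U_t$ be uniform on $\mathcal X$ and let $\xi_t$ be uniform signs, all variables being independent. Put $A_t=B_t(1-B_{t+1})$, so that $A_{t-1}A_t=0$. Define
\[
X_t=U_{t-A_{t-1}},\qquad Y_t=A_t\xi_t-A_{t-1}\xi_{t-1}.
\]
When $A_t=1$, the same input is shown at times $t$ and $t+1$ with opposite responses. The process is stationary and $2$-dependent, $X_0$ is uniform and $\E[Y_0\mid X_0]=0$. For every $h$,
\[
Y_th(X_t)=A_t\xi_th(U_t)-A_{t-1}\xi_{t-1}h(U_{t-1}).
\]
Hence
\begin{equation}\label{tel}
S_n(h)-S_n(0)=\sum_{t=1}^nh(X_t)^2+2A_0\xi_0h(U_0)-2A_n\xi_nh(U_n).
\end{equation}
As $\xi_{n+1}$ is independent of the other variables, \eqref{exc} gives $\cF_n(\hh_n)\ge2\,\E[A_n\xi_n\hh_n(U_n)]$.

Condition on all variables except $\xi_n$, with $A_n=1$, and let $h_\pm$ be the ERM when $\xi_n=\pm1$. Comparing $h_+$ with $h_-$ in the two versions of \eqref{tel} and adding the inequalities gives $h_+(U_n)\ge h_-(U_n)$. So the conditional mean of $\xi_n\hh_n(U_n)$ is nonnegative. We may therefore restrict the expectation to $\Omega=\{A_0=0,\,A_n=1\}$, which has probability $3/16$.

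Let $w=n^{-1/(s+d)}$ and $a=c_0w^s$. Let $\phi$ be a smooth function supported in $[-1,1]^d$, with $0\le\phi\le\phi(0)=1$. For small $c_0$, the function $h_0=\xi_na\,\phi((\cdot-U_n)/w)$ belongs to $\cB$. On $\Omega$, comparing $\hh_n$ with $h_0$ in \eqref{tel} yields
\[
2\xi_n\hh_n(U_n)\ge2a-\sum_{t=1}^nh_0(X_t)^2 .
\]
Given $(B_t)$, each $X_t$ with $t<n$ is uniform and independent of $U_n$. The conditional mean of the sum is thus at most $a^2(1+n(2w)^d)\le c_0(1+2^d)a$. For $c_0\le(1+2^d)^{-1}$ we get $\cF_n(\hh_n)\ge3a/16$.

\medskip

(ii) We build predictors that each have one spike and that are exactly tied, apart from the two ends of the sample. The last observation then decides where the spike goes. A second component, which fits pure noise, makes ERM prefer these predictors to the regression function.

\emph{Sites.} Let $m=\lceil n^{\beta d/(2s+d)}\rceil$. Let $N=\lceil n^{d/(2s+d)}\rceil$ if $s\ge d/2$, and $N=n$ otherwise. Put $a=c_1m^{-s/d}$ and $b=c_2N^{-s/d}$, with $c_1,c_2\le1/4$. Take a tree with $m$ vertices, degrees at most $3$ and diameter at most $2\log_2m$. Identify its vertices, its edges and one extra site $o$ with $2m$ points in the left third of the cube, at mutual distances at least $cm^{-1/d}$. Place $N$ \emph{noise sites} in the right third, at mutual distances at least $cN^{-1/d}$. If $c_1,c_2$ are small, any values bounded by $a$ on the first group and by $b$ on the second are interpolated by an element of $\cB$, namely a sum of disjointly supported bumps. So we specify predictors only at the sites.

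\emph{Process.} For each edge $e=\{u,u'\}$ fix signs $y_{u,e}=-y_{u',e}$. Let $A_t=B_t\prod_{i=1}^4(1-B_{t+i})$. Whenever $A_t=1$, the times $t,\dots,t+4$ form a \emph{cluster}. Clusters do not overlap. Each cluster independently draws a uniform vertex $u$ and a uniform sign $\xi$. Its first three observations are the pairs $(e,y_{u,e})$ for $e\ni u$, completed by $(o,0)$ if necessary. Its last two observations are $(u,\xi)$ and $(u,-\xi)$. At every other time we observe an independent uniform noise site with an independent uniform sign.

This process is stationary and $8$-dependent. Each edge occurs equally often with each sign, so the regression function is zero. Relative to the zero predictor, a complete cluster with vertex $u$ costs
\[
L_u(h)=2h(u)^2+\sum_{e\ni u}\big(h(e)^2-2y_{u,e}h(e)\big)
\]
for any $h$ with $h(o)=0$.

\emph{Tied predictors.} Let $\nu=2a^2/m$. Fix a vertex $v$ and root the tree at $v$. For $u\ne v$, let $e_u$ be the edge from $u$ to its parent, and $m_u$ the number of vertices in the subtree of $u$. Working from the leaves, define $x_u\ge0$ by
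\begin{equation}\label{flow}
x_u^2+2x_u=\nu+\sum_{u'\text{ child of }u}\big(2x_{u'}-x_{u'}^2\big).
\end{equation}
By induction, the right side is positive and $x_u\le\nu m_u/2\le a^2$. The sum $\sum_{u\ne v}m_u$ is the sum of the distances to $v$. Hence $\sum_ux_u^2\le2a^4\log_2m\le3a^2/4$ for large $n$. Define
\[
h_{v,\pm}(e_u)=-y_{u,e_u}x_u,\qquad h_{v,\pm}(v)=\pm\Big(a^2-\sum_{u\ne v}x_u^2\Big)^{1/2},
\]
and let $h_{v,\pm}$ vanish at $o$ and at the other vertices. Then $a/2\le|h_{v,\pm}(v)|\le a$. Equation \eqref{flow} says that $L_u(h_{v,\pm})=\nu$ for $u\ne v$. In $\sum_uL_u(h_{v,\pm})$ the linear terms cancel, which leaves $2a^2=m\nu$. Therefore
\begin{equation}\label{tied}
L_u(h_{v,\pm})=\nu\qquad\text{for all vertices }u,v .
\end{equation}
Let $\cH$ consist of $0$ and of all predictors equal to some $h_{v,\pm}$ on the first group of sites and to an arbitrary element of $\{-b,b\}^N$ on the noise sites.

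\emph{The ERM is nonzero with probability tending to one.} The noise times have frequency $27/32$, so their number $n'$ in the sample is at least $n/2$ with probability tending to one. Condition on $(B_t)$ with $n'\ge n/2$, and let $T_j$ be the sum of the responses at the $j$-th noise site. Then $\E T_j^2=n'/N\ge1/2$ and $\E T_j^4\le5(n'/N)^2$. By H\"older's inequality, $\E\sum_j|T_j|\ge\sqrt{nN/10}$. Changing one observation changes $\sum_j|T_j|$ by at most $2$, so its variance is $O(n)$ by the Efron--Stein inequality. As $N\to\infty$, the event $\Omega=\{\sum_j|T_j|\ge\sqrt{nN}/4\}$ has probability tending to one.

We have $b\le\frac14\sqrt{N/n}$. So on $\Omega$, the best values at the noise sites contribute to $S_n(h)-S_n(0)$ at most
\[
nb^2-\tfrac12b\sqrt{nN}\le-\tfrac14b\sqrt{nN}\le-c_3n^{1-\beta},
\]
where $c_3>0$ does not depend on $c_1$. By \eqref{tied}, the clusters contribute at most $n\nu+Ca\le2c_1^2n^{1-\beta}+C$. For small $c_1$ and large $n$, it follows that $\hh_n\ne0$ on $\Omega$. Since $\cH\setminus\{0\}$ is a product, the first component of $\hh_n$ then minimizes the contribution of the clusters.

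\emph{The forecast.} We split \eqref{exc} according to the position of time $n+1$. If it is a noise time or the fourth time of a cluster, $Y_{n+1}$ is a fresh sign and the contribution is nonnegative. The first three positions of a cluster contribute at least $-2a^2$, since predictors are bounded by $a^2$ on the edges.

There remains the event $\{A_{n-3}=1\}$, of probability $\pi=1/32$. On it, $Z_n=(u,\xi)$ and $Z_{n+1}=(u,-\xi)$ for some $u,\xi$. The excess loss is then at least $2\xi\hh_n(u)$, which is never below $-2a$. Suppose in addition that $A_{-3}=0$, so that the sample does not start at the last time of a cluster. This event is independent of $A_{n-3}$. By \eqref{tied}, the contribution of the clusters for $h=h_{v,\pm}$ is then
\[
(\text{a term not depending on }h)-2\xi h(u)+O(a^2).
\]
One candidate has $\xi h(u)\ge a/2$, and all others have $\xi h(u)\le0$. For large $n$, the ERM selects that candidate on $\Omega$, and its excess loss is at least $a$. Altogether,
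\[
\cF_n(\hh_n)\ge a\pi(1-\pi)-2a\pi^2-3a\,\PP(\Omega^c)-2a^2\ge\pi a/2
\]
for large $n$. Finally, $a\ge c\,n^{-\beta s/(2s+d)}$. \qed

\subsection{Proof of Proposition \ref{delay}}

The assertions on $\hg_n$ follow from \eqref{ulln}, \eqref{tilde} and Lemma \ref{fast}. Under $\theta$-dependence, the covariance bound does not involve $\lip g_1$. It therefore extends to all measurable $g_1$ bounded by $1$, by approximation in $L^1$. The interpolation argument of Lemma \ref{dec} then applies with $G_a=\ell(\hh_{n-r},a)$. So \eqref{tilde} holds for $\hh_{n-r}$, with $\varrho=0$. \qed

\subsection{Proof of Proposition \ref{stable}}

Constants in this proof depend on the model. Consider two stable predictors, with residuals $e_t$ and $\bar e_t$ and autoregressive polynomials $A(z)=\sum_{i=0}^pa_iz^i$ and $\bar A(z)=\sum_{i=0}^p\bar a_iz^i$, where $a_0=\bar a_0=1$. Suppose that $D_t=e_t^2-\bar e_t^2$ satisfies \eqref{cob}. We show that $D_t=0$.

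Call a sequence $\xi'\in I^\Z$ admissible if $\xi'_t=\xi_t$ for $t<0$ and $\sum_t|\xi'_t-\xi_t|<\infty$. Running \eqref{acx} from time $0$ with $\xi'$ and the same covariates produces a path $Y'$ and loss differences $D'$. Since $\sum_k\alpha_k<1$, these paths are uniformly bounded. For two admissible sequences,
\[
|Y'_t-Y''_t|\le C|\xi'_t-\xi''_t|+\sum_k\alpha_k|Y'_{t-k}-Y''_{t-k}|,\qquad\text{so}\qquad\sum_t|Y'_t-Y''_t|\le C\sum_t|\xi'_t-\xi''_t| .
\]
Thus $\Xi(\xi')=\sum_t(D'_t-D_t)$ converges absolutely and is continuous for the $\ell^1$ distance.

Let first $\xi'$ be obtained by resampling $\xi_0,\dots,\xi_j$ independently. Then $(\xi',\chi)$ has the law of $(\xi,\chi)$, and
\[
\sum_{t=-n+1}^n(D'_t-D_t)=(g'_n-g_n)-(g'_{-n}-g_{-n}).
\]
The right side tends to zero in $L^2$, as one sees by approximating $g_0$ with functions of finitely many coordinates of $(\xi,\chi)$. So $\Xi(\xi')=0$ almost surely. Since $j$ is arbitrary, Fubini's theorem and continuity show that, almost surely, $\Xi$ vanishes at every admissible sequence.

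Now let $w$ be a real sequence supported in $\{0,\dots,p\}$. The path $Y+w$ is generated by innovations $\xi'$ with
\[
|\xi'_t-\xi_t|\le\Big(|w_t|+\sum_k\alpha_k|w_{t-k}|\Big)\Big/\inf\mathcal M .
\]
The density of $\xi_0$ is bounded. By the Borel--Cantelli lemma, almost surely all $\xi_t$ lie in the interior of $I$, at distance at least $\alpha_t+\dots+\alpha_{t-p}$ from its endpoints for all large $t$. So $\xi'$ is admissible for all sufficiently small $w$. With $*$ denoting convolution, the quadratic polynomial
\[
w\longmapsto\sum_t\Big((a*w)_t^2+2e_t(a*w)_t-(\bar a*w)_t^2-2\bar e_t(\bar a*w)_t\Big)
\]
therefore vanishes near zero, hence identically.

Its quadratic part gives $\sum_ia_ia_{i+j}=\sum_i\bar a_i\bar a_{i+j}$ for $0\le j\le p$, that is, $|A|=|\bar A|$ on the unit circle. The ratio $A/\bar A$ is analytic on the closed unit disc and equals $1$ at the origin. By the maximum principle, $A=\bar A$. The coefficient of $w_0$ and stationarity then give $\sum_ia_i(e_{t+i}-\bar e_{t+i})=0$ for all $t$. The Taylor coefficients of $1/A$ are summable and $e-\bar e$ is bounded, so $e=\bar e$. Thus the pair is not telescoping, and the last assertion follows from Theorem \ref{crit}(i). \qed

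\subsection{Proofs of Propositions \ref{root} and \ref{gap}}

The loss of $h_\pm$ at time $t$ is $(Y_t-Y_{t-1})^2+\gamma^2\mp2\gamma(Y_t-Y_{t-1})$. So the two risks agree. The ERM based on $m$ observations has drift $\gamma\,\widehat s_m$, where $\widehat s_m=\sign(Y_m-Y_0)$ unless $Y_m=Y_0$. Hence
\begin{equation}\label{dr}
\cF_n(\hh_m)=2\gamma\,\E\big[\widehat s_m(Y_n-Y_{n+1})\big].
\end{equation}

In Proposition \ref{root}, $(Y_0,Y_n,Y_{n+1})$ converges in law to $(Y',Y_0,Y_1)$, where $Y'$ is an independent copy of $Y_0$. As $F$ is continuous, ties have vanishing probability, and \eqref{dr} with $m=n$ converges to $2\gamma\,\E[(2F(Y_0)-1)(Y_0-Y_1)]$. This is the stated limit, because $\E Y_0=\E Y_1$. It is positive by Theorem \ref{crit}(ii), since $(h_+,h_-)$ is telescoping. In the independent case, use $\E|Y_0-Y_1|=2\,\E[(2F(Y_0)-1)Y_0]$.

\medskip

For Proposition \ref{gap}, let $(\xi_t)$ be i.i.d.\ uniform on $[-1,1]$ and put
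\[
Y_t=\sign\xi_t+e^{-r}\xi_{t+r}.
\]
Consider $g_1,g_2$ as in the definition of weak dependence, with gap $j$. If $j\ge r+2$, they are independent. If $2\le j\le r+1$, deleting the terms $e^{-r}\xi_{t+r}$ from the arguments of $g_1$ makes it independent of $g_2$ and changes it by at most $2ue^{-r}\lip g_1$. Hence
\[
|\cov(g_1,g_2)|\le Ce^{-r}\,u\lip(g_1)\,\min\{1,\,v\lip(g_2)\}.
\]
For $j\le1$, the same bound holds without the factor $e^{-r}$. This gives $\epsilon(j)\le Ce^{-j}$ for the three functions $\psi$.

Let $m=n-r\ge1$. Then
\[
Y_m-Y_0=\sign\xi_m-\sign\xi_0+e^{-r}(\xi_n-\xi_r),
\]
which involves no $\xi_t$ with $t>n$. So \eqref{dr} equals $2\gamma\,\E[\widehat s_m\sign\xi_n]$. If $\xi_m$ and $\xi_0$ have different signs, $\widehat s_m$ does not depend on $\xi_n$ and the contribution is zero. Their signs agree with probability $1/2$, independently of $(\xi_r,\xi_n)$, and then $\widehat s_m=\sign(\xi_n-\xi_r)$. Since $\E[\sign(\xi_n-\xi_r)\sign\xi_n]=1-\E|\xi_r|=1/2$, the forecast excess risk is $\gamma/2$. \qed

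\end{document}
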